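# A short proof that the Kritchman–Nadler rank estimator attains its nominal level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kritchman–Nadler estimator counts the components of a noisy linear mixture by comparing sample eigenvalues with Tracy–Widom thresholds. Its authors showed that asymptotically it misses no component above the detection limit, and that for one such component its overestimation probability tends to the nominal level. We give a short proof of both statements for any fixed number of components. The main step is Temple's inequality, with the leading eigenvector of the noise as trial vector. It shows that the spectral gap needed for the first statement already yields the second, so no secular equation or local law is required. From random matrix theory we use only the Marchenko–Pastur and Tracy–Widom limits for pure noise. The data may be real or complex, and the components need only two moments.

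*Keywords:* Pseudorank estimation; Spiked covariance model; Tracy–Widom distribution; Temple's inequality; Eigenvalue sticking

## 1. Introduction

Spectra of chemical mixtures and outputs of sensor arrays are often described as a few unknown signals observed in white noise. Before the signals can be resolved, one has to decide how many there are. When the dimension $p$ is comparable to the sample size $n$, noise alone produces large sample eigenvalues, and this decision becomes a question in random matrix theory.

Kritchman and Nadler [12] proposed testing the sample eigenvalues in turn against the Tracy–Widom law, with a noise variance estimated from the data. For $K$ components above the detection limit, their Theorem 1 states that the resulting estimate satisfies $\Pr\{\hat K\ge K\}\to1$. Their Theorem 2 states that for $K=1$, $\Pr\{\hat K>K\}$ tends to the significance level $\alpha$. They conjectured the same for larger $K$.

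The difficulty lies in the second theorem. By interlacing, the $(K+1)$th sample eigenvalue is at most the largest eigenvalue of a pure noise matrix [9]. To obtain the exact level, one must show that the two differ by much less than $n^{-2/3}$. This property is now called *eigenvalue sticking*. In [12] it is derived from a secular equation. For several signals it was established by Benaych-Georges, Guionnet and Maïda [2] and by Bloemendal, Knowles, Yau and Yin [4], under their respective assumptions. All these arguments examine the resolvent of the noise at the edge of its spectrum, close to its poles.

In this paper we show that this analysis can be omitted. The leading noise eigenvector is an approximate eigenvector of the full sample covariance matrix, with a residual of order $n^{-1/2}$. The $K$ signal eigenvalues lie a fixed distance above the noise. By a classical inequality of Temple [17,10], the error in the eigenvalue is then at most the *squared* residual divided by this distance, hence of order $n^{-1}$.

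Section 2 describes the estimator and states the results. Section 3 compares the argument with earlier ones, and Section 4 discusses its scope. Complete proofs are in Appendix A.

## 2. Problem formulation and main results

**Notation.** The field $\mathbb F$ is $\mathbb R$ ($\beta=1$) or $\mathbb C$ ($\beta=2$), and a rotation is an orthogonal or unitary matrix accordingly. A star denotes the conjugate transpose, and $\|\cdot\|$ the Euclidean or operator norm. Standard Gaussian variables have $\mathbb E|g|^2=1$ and are circular when complex. All limits are taken as $p,n\to\infty$ with $p/n\to c\in(0,\infty)$. We write w.h.p. for "with probability tending to one".

**Problem formulation.** We observe $n$ independent copies $\mathbf x_1,\dots,\mathbf x_n$ of

$$\mathbf x=\mathbf V\mathbf u+\sigma\boldsymbol\xi .\tag{1}$$

Here $\mathbf V$ is a deterministic $p\times K$ matrix of rank $K$, with $K\ge1$ fixed, and $\sigma>0$. The noise $\boldsymbol\xi$ is standard Gaussian in $\mathbb F^p$ and independent of $\mathbf u$. The vector $\mathbf u\in\mathbb F^K$ has any fixed distribution for which $\mathbf C=\mathbb E\,\mathbf{uu}^*$ is finite and invertible.

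Let $\lambda_1\ge\dots\ge\lambda_K$ be the non-zero eigenvalues of $\mathbf{VCV}^*$. We assume throughout that

$$\liminf\lambda_K>\sigma^2\sqrt c,\qquad \limsup\lambda_1<\infty .\tag{2}$$

This includes the setting of [12], where the $\lambda_j$ are fixed and exceed the limiting detection threshold $\sigma^2\sqrt c$. Repeated eigenvalues are allowed. The task is to infer $K$ from the eigenvalues $\ell_1\ge\dots\ge\ell_p$ of $\mathbf S_n=n^{-1}\sum_\nu\mathbf x_\nu\mathbf x_\nu^*$.

The rank estimator below is unchanged by rescaling or rotating the data. We may therefore take $\sigma=1$ and $\mathbf V=\binom{\mathbf A}{\mathbf 0}$, where $\mathbf{ACA}^*=\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$. Put $q=p-K$ and split the data matrix into its first $K$ and last $q$ rows:

$$\mathbf S_n=\mathbf{XX}^*,\qquad \mathbf X=\frac1{\sqrt n}(\mathbf x_1,\dots,\mathbf x_n)=\begin{pmatrix}\mathbf Y\\ \mathbf G\end{pmatrix}.$$

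The matrix $\sqrt n\,\mathbf G$ has independent standard Gaussian entries and is independent of $\mathbf Y$. In particular, the law of $\mathbf G^*\mathbf G$ is invariant under conjugation by rotations.

The columns of $\sqrt n\,\mathbf Y$ are independent copies of $\mathbf{Au}+\boldsymbol\xi'$, where $\boldsymbol\xi'$ consists of the first $K$ coordinates of $\boldsymbol\xi$. Since $\|\mathbf A\|^2\le\lambda_1\|\mathbf C^{-1}\|$ is bounded, the law of large numbers for the second moments of $(\mathbf u,\boldsymbol\xi')$ gives

$$\mathbf{YY}^*=\boldsymbol\Lambda+\mathbf I_K+o_P(1).\tag{3}$$

### 2.1. Noise eigenvalues and random matrix theory

We quote two classical results, both of which concern only $\mathbf G$ and are also used in [12]. Let $a=(1-\sqrt c)^2$ and $b=(1+\sqrt c)^2$.

*The Marchenko–Pastur law* [13]. The empirical distribution of the $n$ eigenvalues of $\mathbf G^*\mathbf G$ converges weakly, in probability, to

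$$H(dx)=(1-c)_+\,\delta_0(dx)+\frac{\sqrt{(b-x)(x-a)}}{2\pi x}\,\mathbf 1_{(a,b)}(x)\,dx .\tag{4}$$

*The Tracy–Widom law* [7,8,9]. The largest noise eigenvalue $\omega=\|\mathbf G\|^2$ satisfies, for every real $s$,

$$\Pr\left\{\frac{\omega-\mu_{n,q}}{\sigma_{n,q}}\le s\right\}\to F_\beta(s),\tag{5}$$

where $F_\beta$ is the continuous Tracy–Widom distribution function. The centering and scaling constants may be any that obey

$$\mu_{n,q}=\bigl(1+\sqrt{q/n}\bigr)^2+O(n^{-1}),\qquad n^{2/3}\sigma_{n,q}\to c^{-1/6}(1+\sqrt c)^{4/3}\tag{6}$$

whenever $q/n\to c$. The real and complex constants used in [12] are of this form. In particular, $\omega\to b$ in probability.

### 2.2. The noise estimator

Suppose that $k$ components are being fitted. For a real trial variance $\tau$ and each $j\le k$, let $\rho_j(\tau)$ be a root of

$$\rho^2-\Bigl(\ell_j+\tau-\tau\,\frac{p-k}{n}\Bigr)\rho+\ell_j\tau=0,\tag{7}$$

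and define

$$\Phi_k(\tau)=\frac{\operatorname{Tr}\mathbf S_n-\sum_{j\le k}\operatorname{Re}\rho_j(\tau)}{p-k},\qquad \tau_0=\frac{\sum_{j>k}\ell_j}{(p-k)(1-k/n)} .$$

Eqs. (17)–(19) of [12] define $\sigma^2_{\rm KN}(k)$ as a fixed point of $\Phi_k$, computed by iteration from $\tau_0$.

The roots of (7) need not be real, a case not specified in [12], and this is why we take real parts. Our results do not depend on how the iteration is run. Either root may be used at any step, and $\sigma^2_{\rm KN}(k)$ may be any fixed point or any iterate, including $\tau_0$. For example, one may stop as soon as a root fails to be real.

### 2.3. The rank estimator

Fix $\alpha\in(0,1)$ and define $s(\alpha)$ by $F_\beta(s(\alpha))=1-\alpha$. For $k=1,\dots,\min(p,n)-1$, the $k$th test is passed if

$$\ell_k>T_k:=\sigma^2_{\rm KN}(k)\bigl(\mu_{n,p-k}+s(\alpha)\,\sigma_{n,p-k}\bigr).$$

The estimate $\hat K$ is the number of consecutive tests passed, starting from $k=1$.

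### 2.4. Consistency and asymptotic level

#### 2.4.1. Noise estimation

The thresholds must be accurate on the scale $n^{-2/3}$, so we need a rate for the noise estimator.

**Lemma 1.** *For every fixed $k$, $\sigma^2_{\rm KN}(k)=\sigma^2+O_P(n^{-1})$.*

#### 2.4.2. Rank estimation

The next two statements are Theorems 1 and 2 of [12], the second in the form conjectured there for general $K$.

**Theorem 1.** *Under (1) and (2), $\Pr\{\hat K\ge K\}\to1$.*

**Theorem 2.** *Under (1) and (2), $\Pr\{\hat K>K\}\to\alpha$. Consequently, $\Pr\{\hat K=K\}\to1-\alpha$.*

Theorem 1 rests on the separation of the signal eigenvalues from the noise. This is the familiar supercritical side of the phase transition [1,14,15], and we prove the part of it that we use.

**Lemma 2.** *With $\sigma=1$, there is a constant $t>b$ such that $\ell_K>t$ w.h.p.*

Theorem 2 then follows from one deterministic inequality.

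**Lemma 3.** *Let $\mathbf X=\binom{\mathbf Y}{\mathbf G}$ be any matrix in which $\mathbf Y$ has $K$ rows and $\mathbf G\ne\mathbf 0$. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $\mathbf{XX}^*$. Let $\omega=\|\mathbf G\|^2$, and let $\mathbf e$ be a unit vector with $\mathbf G^*\mathbf G\mathbf e=\omega\mathbf e$. Then $\ell_{K+1}\le\omega$ and*

$$(\ell_K-\omega)(\omega-\ell_{K+1})\le\omega\,\|\mathbf{Ye}\|^2 .\tag{8}$$

In our model, $\ell_K-\omega$ is bounded away from zero w.h.p. by Lemma 2. The direction of $\mathbf e$ is uniform and independent of $\mathbf Y$, so the right side of (8) is $O_P(n^{-1})$. Thus $\ell_{K+1}=\omega-O_P(n^{-1})$, and $\ell_{K+1}$ inherits the limit (5).

## 3. Comparison with other proofs

### 3.1. The secular equation

Kritchman and Nadler [12] obtain Theorem 1 by quoting the limits of the signal eigenvalues. Theorem 2 takes a separate argument, written out for $K=1$ and $c=1$. They diagonalize the noise block and study the root $\ell_2$ of the resulting secular equation. This involves a sum over noise eigenvalues, evaluated at a random point between the two largest, which they replace by a Marchenko–Pastur integral. The integrand is unbounded, so this step needs a truncation or other justification beyond (4).

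We keep their idea of comparing $\mathbf S_n$ with its own noise block, and replace the whole analysis of the secular equation by Lemma 3. This involves a single noise eigenpair and is the same for all $K$ and $c$. Lemma 1 likewise replaces their expansion of the bias of $\sigma^2_{\rm KN}$ by a bound on the roots of a quadratic.

### 3.2. General sticking theorems

Benaych-Georges, Guionnet and Maïda [2] study a determinant of resolvent entries near the spectral edge. They need hypotheses on the extreme eigenvalues of the unperturbed matrix, which they then verify for Wishart and other ensembles. Bloemendal, Knowles, Yau and Yin [4, Theorem 2.7], following the treatment of Wigner matrices in [11], prove sticking with error $n^{-1+\varepsilon}$ from the isotropic local Marchenko–Pastur law. Recent work relies on their theorem even for Gaussian data [16, Theorem 2.6]. Divergent signal eigenvalues are treated in [5].

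The Tracy–Widom limit of $\ell_{K+1}$ with several signals is therefore known under the assumptions of those papers, which reach well beyond Gaussian noise. Our contribution is the proof. It uses a resolvent only in Lemma 2, at one fixed point outside the spectrum, and needs no estimate on the spacing or rigidity of the noise eigenvalues.

### 3.3. Origin of the ingredients

Lemma 3 is a case of the inequality of Temple [17] and Kato [10], and we prove it by their argument. Cape, Tang and Priebe [6] applied that inequality to the *signal* eigenvalues of random matrices, with trial vectors taken from the signal. We are not aware of an earlier use of it, with a trial vector taken from the noise, to prove sticking. The small spacing between noise eigenvalues does no harm here, because the lower bound in the inequality requires a gap only *above* the trial value. Interlacing supplies the upper bound.

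The proof of Lemma 2 is a one-sided version of the standard argument for outliers, as in Paul [15] and Benaych-Georges and Nadakuditi [3].

## 4. Summary and discussion

Both asymptotic properties of the Kritchman–Nadler estimator come from one spectral gap. The gap makes the first $K$ tests succeed, and through (8) it gives the next test its nominal level.

The signals enter the proof only through (2), (3) and the independence of $\mathbf Y$ and $\mathbf G$. The theorems thus also hold for deterministic or serially dependent components with these properties. We do use the Gaussian distribution of the noise, and we use that all $K$ components lie strictly above the detection limit. Both are hypotheses of the theorems in [12]. For non-Gaussian noise, or for components near or below the limit, we refer to [2,4].

## Appendix A. Proofs

Throughout, $\sigma=1$.

**Proof of Lemma 1.** The variable $\operatorname{Tr}\mathbf{GG}^*$ has mean $q$ and variance at most $2q/n$. Together with (3) and (5), this gives

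$$\operatorname{Tr}\mathbf S_n=p+O_P(1),\qquad \ell_1\le\|\mathbf Y\|^2+\omega=O_P(1).$$

In particular, $\tau_0=1+O_P(n^{-1})$.

Every root of $\rho^2-B\rho+D=0$ satisfies $|\rho|\le|B|+\sqrt{|D|}$. Hence (7) gives $|\rho_j(\tau)|\le\kappa(\ell_1+|\tau|)$, where $\kappa$ depends only on an upper bound for $p/n$. As soon as $\kappa k/(p-k)\le\frac12$, we have for every real $\tau$

$$|\Phi_k(\tau)-1|\le\delta_n+\tfrac12|\tau-1|,\qquad \delta_n:=\Bigl|\frac{\operatorname{Tr}\mathbf S_n}{p-k}-1\Bigr|+\frac{\kappa k(\ell_1+1)}{p-k}=O_P(n^{-1}).$$

So every fixed point is within $2\delta_n$ of $1$. By induction, every iterate is within $\max\{2\delta_n,|\tau_0-1|\}$ of $1$. □

**Proof of Lemma 2.** For $t\ge b$, let $m(t)=\int(t-x)^{-1}H(dx)$. By (4),

$$b\,m(b)=1+\int\frac{x}{b-x}\,H(dx)=1+\frac1{2\pi}\int_a^b\sqrt{\frac{x-a}{b-x}}\,dx=1+\frac{b-a}4=1+\sqrt c .$$

Thus $m(b)=1/(1+\sqrt c)$. By (2) and monotone convergence, we can fix $t>b$ such that

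$$m(t)\,(1+\liminf\lambda_K)>1 .\tag{9}$$

Put $\mathbf R=(t\mathbf I_n-\mathbf G^*\mathbf G)^{-1}$ on the event $\omega<(b+t)/2$, which holds w.h.p., and $\mathbf R=\mathbf 0$ otherwise. The eigenvalues $r_i$ of $\mathbf R$ lie in $[0,2/(t-b)]$, and by (4) their average tends to $m(t)$ in probability.

By rotational invariance, for every fixed unit vector $\mathbf w$ the variable $\mathbf w^*\mathbf{Rw}$ has the law of

$$\frac{n^{-1}\sum_i r_i|g_i|^2}{n^{-1}\sum_i|g_i|^2},$$

where the $g_i$ are independent standard Gaussians, independent of $\mathbf R$. Given $\mathbf R$, the numerator and denominator have variance $O(n^{-1})$, so the ratio tends to $m(t)$ in probability.

Let $\mathbf M=\mathbf{YRY}^*$. Since $\mathbf Y$ is independent of $\mathbf R$ and $\|\mathbf Y\|=O_P(1)$, conditioning on $\mathbf Y$ gives $\mathbf z^*\mathbf{Mz}=m(t)\|\mathbf Y^*\mathbf z\|^2+o_P(1)$ for each fixed $\mathbf z\in\mathbb F^K$. By polarization and (3),

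$$\mathbf M=m(t)(\boldsymbol\Lambda+\mathbf I_K)+o_P(1).$$

By (9), w.h.p. all eigenvalues of $\mathbf M$ exceed $1$. On this event $\mathbf R\ne\mathbf 0$, so $\mathbf X^*\mathbf X-t\mathbf I_n=\mathbf Y^*\mathbf Y-\mathbf R^{-1}$. For $\mathbf v=\mathbf{RY}^*\mathbf z$ with $\mathbf z\neq\mathbf 0$, we obtain

$$\mathbf v^*(\mathbf X^*\mathbf X-t\mathbf I_n)\mathbf v=\mathbf z^*(\mathbf M^2-\mathbf M)\mathbf z>0 .$$

Hence $\mathbf X^*\mathbf X-t\mathbf I_n$ is positive definite on a subspace of dimension $K$. Since $\mathbf X^*\mathbf X$ and $\mathbf S_n$ have the same non-zero eigenvalues, the min–max principle gives $\ell_K>t$. □

**Proof of Theorem 1.** By Lemma 1 and (6), for every fixed $k$,

$$T_k=\mu_{n,q}+s(\alpha)\,\sigma_{n,q}+o_P(n^{-2/3}).\tag{10}$$

In particular, $T_k\to b$ in probability. By Lemma 2, w.h.p. $\ell_k\ge\ell_K>t>T_k$ for all $k\le K$. □

**Proof of Lemma 3.** Write $\mathbf S=\mathbf{XX}^*$. Deleting its first $K$ rows and columns leaves $\mathbf{GG}^*$, so $\ell_{K+1}\le\omega$ by Cauchy interlacing.

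Let $\mathbf f=\binom{\mathbf 0}{\mathbf{Ge}}$. Then $\|\mathbf f\|^2=\omega$ and $\mathbf X^*\mathbf f=\omega\mathbf e$. Therefore

$$\mathbf{Sf}=\omega\mathbf f+\mathbf r,\qquad \mathbf r=\begin{pmatrix}\omega\mathbf{Ye}\\ \mathbf 0\end{pmatrix}\perp\mathbf f .$$

No eigenvalue of $\mathbf S$ lies strictly between $\ell_{K+1}$ and $\ell_K$, so $(\mathbf S-\ell_K\mathbf I)(\mathbf S-\ell_{K+1}\mathbf I)$ is positive semidefinite. Its quadratic form at $\mathbf f$ is

$$\bigl((\omega-\ell_K)\mathbf f+\mathbf r\bigr)^*\bigl((\omega-\ell_{K+1})\mathbf f+\mathbf r\bigr)=\omega(\omega-\ell_K)(\omega-\ell_{K+1})+\omega^2\|\mathbf{Ye}\|^2\ \ge0 .$$

Dividing by $\omega$ gives (8). □

**Proof of Theorem 2.** The largest eigenvalue of $\mathbf G^*\mathbf G$ is almost surely simple, so the projection $\mathbf{ee}^*$ is a function of $\mathbf G$. It is independent of $\mathbf Y$, and $\mathbb E\,\mathbf{ee}^*=\mathbf I_n/n$ by rotational invariance. Thus

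$$\mathbb E\bigl\{\|\mathbf{Ye}\|^2\mid\mathbf Y\bigr\}=\frac1n\operatorname{Tr}\mathbf{YY}^* .$$

By (3) and Markov's inequality, $\|\mathbf{Ye}\|^2=O_P(n^{-1})$. Since $\omega\to b$ in probability, Lemma 2 gives $\ell_K-\omega>(t-b)/2$ w.h.p. Lemma 3 now yields

$$0\le\omega-\ell_{K+1}=O_P(n^{-1}).$$

Combining this with (10) and (6),

$$\frac{\ell_{K+1}-T_{K+1}}{\sigma_{n,q}}=\frac{\omega-\mu_{n,q}}{\sigma_{n,q}}-s(\alpha)+o_P(1).$$

By Theorem 1, the first $K$ tests are passed w.h.p. From (5) and the continuity of $F_\beta$, we conclude that

$$\Pr\{\hat K>K\}=\Pr\{\ell_{K+1}>T_{K+1}\}+o(1)\to1-F_\beta(s(\alpha))=\alpha .\qquad\square$$
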